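# Apportioning Causal Responsibility among Many Risk Factors: Optimal Bounds in Terms of Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average causal responsibility of a risk factor is the mean of its share of a realized harm over the unobserved causal types. For two binary factors, Luo, Deng, Zhao and Geng (2026) showed that it is identified when the apportionment rule is balanced, and that otherwise its sharp bounds have width proportional to the imbalance. We extend these results to any number of factors, to graded exposures and to any partial monotonicity order. Balance remains sufficient for identification, and it is necessary at all interior incidence rates. Our main result is that, for $K$ binary factors, a rule with imbalance $\beta$ has sharp bounds of width at most $(10\log_2K+50)\beta$, whatever the rates. An explicit rule has width at least $(\log_2K-3)\beta$, so the logarithm is the correct order. We also determine the optimal factor, up to absolute constants, for $K$ factors graded from $0$ to $q$, where it is $\log(Kq)$, and for orders of height $h$ on $n$ configurations, where it is $\min\{h,\log(2h\log_2 n)\}$.

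**Keywords:** Attribution analysis; Causal responsibility; Causes of effects; Monotonicity; Partial identification.

## 1 Introduction

A patient has often been exposed to several hazards, and a court or an insurer must decide how much of the illness to charge to each. Luo et al. (2026a) formalized this task for two binary risk factors. A rule assigns shares to each latent causal type, and the shares are averaged over the types compatible with the patient's record. Under no confounding and monotonicity, a single contrast of the shares, the imbalance, controls how well the average is identified. They left open the cases of three or more causes, ordinal outcomes and weaker monotonicity.

A third factor already changes the picture. Consider their active-only rule, which divides responsibility equally among the factors on which the outcome depends. With two factors its average is point-identified. Table 1 describes two populations in which each of three factors adds one percentage point to the risk. All eight incidence rates agree. Yet for a patient exposed to all three factors, the responsibility of factor 1 is $1/3$ in population A and $2/9$ in population B.

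**Table 1.** Two populations with identical incidence rates. Each listed type has prevalence 1%, and everyone else is immune.

| A: disease occurs iff exposed to | Share of factor 1 | B: disease occurs iff exposed to | Share of factor 1 |
|---|---|---|---|
| factor 1 | $1$ | all three factors | $1/3$ |
| factor 2 | $0$ | factor 1, or both 2 and 3 | $1/3$ |
| factor 3 | $0$ | factor 2 or factor 3 | $0$ |

Research on causes of effects includes bounds for a single cause (Tian and Pearl, 2000), posterior effects of several causes (Lu et al., 2023; Zhou and Sun, 2026), and probabilities of types for two exposures (Luo et al., 2026b). Sharp bounds on linear functionals of the type distribution can be computed by linear programming (Hashimoto et al., 2026). With $K$ monotone binary factors, however, the program has one variable per monotone Boolean function, and it does not show how precision depends on the rule. The closest mathematical result is the theorem of Kalton and Roberts (1983), sharpened by Feige et al. (2020): a nearly modular function on *all* subsets of a set is uniformly near a modular one. Monotone types form only a sublattice of the subsets. Applying that theorem one layer at a time gives a loss of order $K$.

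In this paper, we show that the true loss is exponentially smaller. For a patient exposed to all of $K\ge2$ binary factors,
$$
\log_2K-3\;\le\;\sup_{\text{rules, rates}}\frac{\text{width of the sharp bounds}}{\text{imbalance of the rule}}\;\le\;10\log_2K+50 .
$$
Theorems 1 and 2 extend the identification formula and the bounds of Luo et al. (2026a) by classical lattice arguments. Theorems 3 and 4 are the main contribution. They give the optimal rate above and its counterparts for graded exposures and general monotonicity orders. All proofs are in the Supplementary Material.

## 2 Notation and Definitions

### 2.1 Setup and Motivating Examples

Let $X=(X_1,\dots,X_K)$ record the exposures. It takes values in a finite set $\mathcal X$ of configurations, each of positive probability. The binary potential outcomes are $Y_a$, $a\in\mathcal X$, and the observed outcome is $Y=Y_X$. Conditioning on measured covariates is left implicit. Write $\xi_a=\mathrm{pr}(Y=1\mid X=a)$. We fix the evidence $\mathcal E_x=(X=x,Y=1)$ and suppose that $\xi_x>0$.

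A partial order $\preceq$ on $\mathcal X$ lists the comparisons for which the direction of the effect is known.

**Example 1 (Several Defendants).** A worker may have met a carcinogen at each of $K$ workplaces. Here $\mathcal X=\{0,1\}^K$, ordered coordinatewise.

**Example 2 (Graded Exposures).** If doses are recorded, then $\mathcal X=\{0,\dots,q\}^K$. If some increases in dose might be protective, $\preceq$ retains only part of the coordinatewise order.

In both examples, $|a|=\sum_j a_j$ denotes the total exposure.

### 2.2 Causal Types and Probability of Types

We represent a causal type by the set $T=\{a:Y_a=1\}$ of configurations that would produce the harm. The probability of type $t$ given the evidence is $\pi(t\mid\mathcal E_x)=\mathrm{pr}(T=t\mid\mathcal E_x)$. It vanishes unless $x\in t$. The type $s\cap t$ is harmed when both mechanisms $s$ and $t$ operate, and $s\cup t$ is harmed when at least one does.

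### 2.3 Type-Specific Responsibilities and Average Causal Responsibility

A rule gives each type $t\ni x$ nonnegative shares $R_j(t\mid\mathcal E_x)$, $j=0,\dots,K$, that sum to one. The index $0$ stands for background factors. Following Luo et al. (2026a), the average causal responsibility is
$$
R_j(\mathcal E_x)=\sum_{t\ni x}R_j(t\mid\mathcal E_x)\,\pi(t\mid\mathcal E_x).
$$
Put $f_j(t)=R_j(t\mid\mathcal E_x)$ if $x\in t$, and $f_j(t)=0$ otherwise.

## 3 Identification of Average Causal Responsibility

**Assumption 1 (No Confounding).** $X$ is independent of $(Y_a:a\in\mathcal X)$.

**Assumption 2 (Monotonicity).** $Y_a\le Y_b$ almost surely whenever $a\preceq b$.

From now on, a *type* is an up-set, that is, a set $t$ for which $a\in t$ and $a\preceq b$ imply $b\in t$. The two assumptions give
$$
\mathrm{pr}(a\in T)=\xi_a,\qquad R_j(\mathcal E_x)=E\{f_j(T)\}/\xi_x. \tag{1}
$$
Any distribution on types with marginals $\xi_a$, drawn independently of $X$, reproduces the observed data. The identified set for $R_j(\mathcal E_x)$ is therefore a closed interval. Its endpoints are the sharp bounds, and we denote its width by $w_j$.

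One compatible distribution is that of the nested type $T^*=\{a:\xi_a\ge V\}$, where $V$ is uniform on $(0,1]$. Hence the interval always contains
$$
\alpha_j=\frac1{\xi_x}\int_0^1 f_j(\{a:\xi_a\ge v\})\,dv. \tag{2}
$$
Computing $\alpha_j$ requires evaluating the rule at no more than $|\mathcal X|$ types.

For two types $s,t$, set
$$
\Delta_j(s,t)=f_j(s\cap t)+f_j(s\cup t)-f_j(s)-f_j(t),\qquad \beta_j=\max_{s,t}|\Delta_j(s,t)|.
$$
We call $\beta_j$ the *imbalance* of share $j$, and call the share *balanced* if $\beta_j=0$. With two binary factors, only one pair of types is not nested. Balance is then Assumption 4 of Luo et al. (2026a), and $\beta_j/\xi_x$ is the absolute value of their imbalance coefficient.

**Theorem 1 (Point Identification).** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\beta_j=0$, then $R_j(\mathcal E_x)=\alpha_j$.*

*(ii) Let $\gamma$ be the smallest of the numbers $\xi_a$, $1-\xi_a$, and $\xi_b-\xi_a$ for $a\prec b$. Then $w_j\ge\gamma\beta_j/(2\xi_x)$.*

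*In particular, when $\gamma>0$, $R_j(\mathcal E_x)$ is point-identified if and only if $\beta_j=0$.*

In game theory, balance is the transfer axiom of Dubey (1975). It is satisfied by the Shapley–Shubik shares, which are closely related to the average attributable fractions of Eide and Gefeller (1995). Table 1 shows that the active-only rule loses balance at $K=3$.

## 4 Extension to Arbitrary Type-Specific Responsibilities

### 4.1 Motivating Example

A rule chosen on legal or medical grounds has no reason to be exactly balanced. For $K$ binary factors, all present, let $m(t)=\min\{|a|:a\in t\}$ be the least number of exposures that would have produced the harm. The *vulnerability rule* charges more to the background when fewer exposures would have sufficed:
$$
R_0(t\mid\mathcal E_x)=1-\frac{\log_2\{1+m(t)\}}{\log_2(K+1)}. \tag{3}
$$
The remainder may be divided among the factors in any way. A doomed patient has background share one, and a patient who needed every exposure has background share zero. The imbalance of (3) tends to zero as $K$ grows. The question is whether so small an imbalance makes the bounds narrow.

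### 4.2 Closed-Form Bounds

Let $a,b$ be incomparable. Consider the types $t$ that contain neither $a$ nor $b$ and for which $t\cup\{a\}$ and $t\cup\{b\}$ are types. Over these $t$, let $\beta^+_{ab}$ and $\beta^-_{ab}$ be the largest positive part and the largest negative part of $\Delta_j(t\cup\{a\},t\cup\{b\})$. Define
$$
\nu^u_{ab}=\min(\xi_a,\xi_b),\qquad
\nu^\ell_{ab}=\max\Big\{\max_{c\preceq a,b}\xi_c,\ \xi_a+\xi_b-\min_{c\succeq a,b}\xi_c\Big\},
$$
where an empty maximum is $0$ and an empty minimum is $1$.

**Theorem 2 (Closed-Form Bounds).** *Under Assumptions 1 and 2,*
$$
\alpha_j-\frac1{\xi_x}\sum_{\{a,b\}}\beta^+_{ab}(\nu^u_{ab}-\nu^\ell_{ab})
\;\le\; R_j(\mathcal E_x)\;\le\;
\alpha_j+\frac1{\xi_x}\sum_{\{a,b\}}\beta^-_{ab}(\nu^u_{ab}-\nu^\ell_{ab}),
$$
*with both sums taken over unordered incomparable pairs. The lower bound is sharp if every $\beta^+_{ab}$ is zero, and the upper bound is sharp if every $\beta^-_{ab}$ is zero.*

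For two binary factors, each sum has one term, and Theorem 2 reproduces the sharp bounds in Theorem 3 of Luo et al. (2026a). Under dual exposure, those bounds give $w_j\le\beta_j/2$, with equality when $\xi_{00}=0$ and $\xi_{10}=\xi_{01}=\xi_{11}/2$. For $K$ binary factors, the number of terms is of order $4^K$. The next result shows that the combined effect of all the pairs is only logarithmic in $K$.

### 4.3 The Width of the Sharp Bounds

Suppose that some configuration lies strictly below $x$. Let $n$ be the number of configurations $a\preceq x$. Let the height $h$ be the largest number of elements in a chain lying strictly below $x$.

**Theorem 3 (Width in Terms of Imbalance).** *Under Assumptions 1 and 2, for every rule and all incidence rates,*
$$
|R_j(\mathcal E_x)-\alpha_j|\le w_j\le\Lambda\beta_j,\qquad
\Lambda=\min\Big\{30h,\ 6.5\log_2\big(h\sqrt{\log_2 n}\big)+49\Big\}.
$$
*If $\mathcal X\subseteq\{0,\dots,q\}^K$ and $\preceq$ is the coordinatewise order or any weaker order, then $\Lambda\le10\log_2|x|+50$.*

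The factor $\Lambda$ does not involve the incidence rates, so the guarantee does not deteriorate for a rare disease. It is also unaffected by factors to which the patient was not exposed.

The proof applies to any linear combination of the shares. By norm duality, for any norm, the identified set of the whole vector $(R_0,\dots,R_K)$ has diameter at most $\Lambda\max_{s,t}\|(\Delta_0,\dots,\Delta_K)(s,t)\|$.

To state the converse, let $\kappa$ be the supremum of $w_j/\beta_j$ over all rules and shares with $\beta_j>0$ and over all incidence rates, for a given order and a given $x$.

**Theorem 4 (Optimality).** *Suppose Assumptions 1 and 2 hold. In parts (i) and (ii), let $K\ge2$, let the order be coordinatewise, and let $x$ be the greatest configuration.*

*(i) Let $\mathcal X=\{0,1\}^K$ and $\xi_a=c|a|/K$, where $0<c\le1$. The vulnerability rule has $\beta_0\le1/\log_2(K+1)$, and the sharp bounds on the total responsibility of the exposures are*
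$$
1-R_0(\mathcal E_x)\in\left[\frac1{\log_2(K+1)},\ \frac{\log_2\{(K+1)!\}}{K\log_2(K+1)}\right]. \tag{4}
$$
*Consequently, $\log_2K-3\le\kappa\le10\log_2K+50$.*

*(ii) If $\mathcal X=\{0,\dots,q\}^K$ with $q\ge1$, then $\tfrac18\log_2(Kq)\le\kappa\le10\log_2(Kq)+50$.*

*(iii) Fix integers $h\ge1$ and $n\ge\max(h+1,3)$. The supremum of $\kappa$ over all orders and all $x$ whose two parameters are at most $h$ and $n$ lies between two positive absolute constants times*
$$
\min\{h,\ \log_2(2h\log_2n)\}.
$$

Part (i) answers the question of Section 4.1. The rates are exactly additive and the imbalance tends to zero, but the interval (4) tends to $[0,1]$. Part (ii) shows that finer measurement of dose has a logarithmic cost even with two factors. Part (iii) shows that Theorem 3 has the best possible dependence on $h$ and $n$ throughout their joint range.

## 5 Numerical Examples

### 5.1 Scenario I: Smoking and Asbestos

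The lung cancer rates analysed by Luo et al. (2026a) are $(\xi_{00},\xi_{10},\xi_{01},\xi_{11})=(0.12,0.95,0.67,4.51)\%$. Their workplace-oriented rule gives smoking the shares $0$, $0.3$, $0.8$, $0$ and $0.4$ for the doomed, parallel, smoking-only, asbestos-only and synergistic types. Formula (2) gives
$$
\alpha=(0.55\times0.3+0.28\times0.8+3.56\times0.4)/4.51=40.20\%.
$$
Here $\beta^+=0$, $\beta^-=0.1$ and $\nu^u-\nu^\ell=0.55\%$. Theorem 2 returns their interval $[40.20\%,41.42\%]$.

### 5.2 Scenario II: Many Factors with Additive Risks

Table 2 evaluates (4). Each doubling of a large $K$ adds about one unit to the last column.

**Table 2.** The vulnerability rule under additive risks.

| $K$ | Upper bound on $\beta_0$ | Sharp bounds on $1-R_0(\mathcal E_x)$ | Width divided by the bound on $\beta_0$ |
|---|---|---|---|
| 3 | 0.500 | [50.0%, 76.4%] | 0.53 |
| 7 | 0.333 | [33.3%, 72.9%] | 1.19 |
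| 63 | 0.167 | [16.7%, 78.3%] | 3.70 |
| 1023 | 0.100 | [10.0%, 85.7%] | 7.57 |

## 6 Discussion

Imbalance governs the precision of average causal responsibility for any number of factors. To guarantee width at most $\varepsilon$ for all rules on $K$ binary factors, imbalance of order $\varepsilon/\log K$ is sufficient, and no larger order will do.

Theorems 1–3 also cover an ordinal outcome $Y\in\{0,\dots,L\}$ with evidence $(X=x,Y\ge y)$. Replace $\mathcal X$ by $\mathcal X\times\{1,\dots,L\}$, and declare $(a,l)\preceq(b,l')$ when $a\preceq b$ and $l\ge l'$. The type is $\{(a,l):Y_a\ge l\}$ and the rates are $\mathrm{pr}(Y\ge l\mid X=a)$, so (1) continues to hold. For $K$ binary factors, this gives $\Lambda=O\{\log(K+L)\}$.

Two limitations remain. First, we have found the order of $\kappa$ but not its leading constant. The constants in Theorem 3 make it numerically informative only for small imbalance. Second, we do not give both sharp endpoints in closed form for every rule. For a particular rule with few factors, Theorem 2 or linear programming should be used.

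## Supplementary Material

For a real function $g$ on the up-sets of a finite ordered set, write
$$
\Delta_g(s,t)=g(s\cap t)+g(s\cup t)-g(s)-g(t).
$$
The marginals of a random up-set $T$ are the probabilities $\mathrm{pr}(a\in T)$. Every order-preserving $\zeta$ with values in $[0,1]$ is the vector of marginals of $\{a:\zeta_a\ge V\}$, whose law we denote by $\sigma_\zeta$. A point mass at $t$ is written $\delta_t$.

### S1 Proofs of Theorems 1 and 2

The first lemma is the classical uncrossing argument (see Lovász, 1983).

**Lemma S1.** *If $\Delta_g\ge0$, then $E\,g(T)\le E\,g(T^*)$ for every random type $T$ with marginals $\xi$.*

*Proof.* Among the laws with marginals $\xi$ that maximize $E\,g(T)$, choose one that maximizes the expected squared cardinality of $T$. Suppose its support contains two types $s,t$ that are not nested. Move a small mass $\epsilon$ from each of them to each of $s\cap t$ and $s\cup t$. The marginals are unchanged and $E\,g(T)$ does not decrease. The expected squared cardinality increases by $2\epsilon\,\#(s\setminus t)\,\#(t\setminus s)>0$, a contradiction.

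The support is therefore a chain. Assign its members, from largest to smallest, to consecutive subintervals of $(0,1]$ whose lengths are their probabilities. Each $a$ then belongs to the assigned type exactly on $(0,\xi_a]$. Thus the law is that of $T^*$. ∎

*Proof of Theorem 1.* For (i), apply Lemma S1 to $f_j$ and to $-f_j$, and use (1).

For (ii), we may assume $\gamma>0$. Take $s,t$ with $|\Delta_j(s,t)|=\beta_j$, and set
$$
\zeta_a=\frac{\xi_a-\gamma\{1(a\in s)+1(a\in t)\}/2}{1-\gamma}.
$$
By the definition of $\gamma$, $\zeta$ is order-preserving with values in $[0,1]$. The laws
$$
(1-\gamma)\sigma_\zeta+\tfrac\gamma2(\delta_s+\delta_t)
\quad\text{and}\quad
(1-\gamma)\sigma_\zeta+\tfrac\gamma2(\delta_{s\cap t}+\delta_{s\cup t})
$$
both have marginals $\xi$. Their expectations of $f_j$ differ by $\gamma\beta_j/2$. ∎

*Proof of Theorem 2.* Let $g(t)=f_j(t)+\sum_{\{a,b\}}\beta^-_{ab}1(a,b\in t)$. For $t,a,b$ as in Section 4.2,
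$$
\Delta_g(t\cup\{a\},t\cup\{b\})=\Delta_j(t\cup\{a\},t\cup\{b\})+\beta^-_{ab}\ge0. \tag{S1}
$$
Now take any types $s,t$. Starting from $s_0=s\cap t$, add the elements $a_1,a_2,\dots$ of $s\setminus t$ one at a time, larger elements first. This gives types $s_1,s_2,\dots$ ending at $s$. Define $b_l$ and $t_l$ from $t\setminus s$ in the same way. Each $a_i$ is incomparable with each $b_l$, because $s$ and $t$ are up-sets. Telescoping and (S1) give
$$
\Delta_g(s,t)=\sum_{i,l}\Delta_g(s_i\cup t_{l-1},\,s_{i-1}\cup t_l)\ge0.
$$
Since $\mathrm{pr}(a,b\in T^*)=\nu^u_{ab}$, Lemma S1 yields
$$
E f_j(T)\le E f_j(T^*)+\sum_{\{a,b\}}\beta^-_{ab}\{\nu^u_{ab}-\mathrm{pr}(a,b\in T)\}.
$$
If $c\preceq a,b$, then $c\in T$ implies $a,b\in T$. If $c\succeq a,b$, then $\mathrm{pr}(a\in T\text{ or }b\in T)\le\xi_c$. Hence $\mathrm{pr}(a,b\in T)\ge\nu^\ell_{ab}$, which proves the upper bound. The lower bound follows by applying the same argument to $-f_j$. The sharpness statements hold because $T^*$ attains $\alpha_j$. ∎

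### S2 Proof of Theorem 3

We repeatedly replace a random type by the intersection or the union of two independent copies. This drives each marginal towards $0$ or $1$, by the polarization recursion of Arıkan (2009) for erasure channels. The contraction (S2) below is known from that setting (Arıkan and Telatar, 2009). The final step, which bounds the worst case in terms of a fraction of itself, follows the strategy of Kalton and Roberts (1983).

**Lemma S2.** *Let $Z_0\in[0,1]$ be fixed, and let $Z_{d+1}$ equal $Z_d^2$ or $2Z_d-Z_d^2$ according to independent fair coin tosses. Put $U_d=4Z_d(1-Z_d)$ and $\rho=\sqrt3/2$. For $n\ge2$ and $d\ge0$,*
$$
E\min(1,nU_d)\le2.1\sqrt{\log_2n}\;\rho^d.
$$

*Proof.* Given $Z_d=z$, the two possible values of $U_{d+1}$ are $U_d\,z(1+z)$ and $U_d\,(1-z)(2-z)$. By the Cauchy–Schwarz inequality, $\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\le\sqrt3$. Hence
$$
E\,U_d^{1/2}\le\rho^d. \tag{S2}
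$$
If $z\le1/2$, the first value is at most $U_d^2$, because $1+z\le4(1-z)$, and the second is at most $2U_d$. If $z\ge1/2$, the roles are exchanged. So $M_{d,k}=E\,U_d^{\,2^{-k}}$ satisfies
$$
M_{d+1,k}\le\tfrac12M_{d,k-1}+\tfrac12\,2^{2^{-k}}M_{d,k}\qquad(k\ge2).
$$
Define $c_1=1$ and $c_k=c_{k-1}/(\sqrt3-2^{2^{-k}})$, so that $c_k\ge1$. Induction on $d$, with (S2) for $k=1$, gives $M_{d,k}\le c_k\rho^d$.

The denominators for $k=2,3,4$ exceed $0.542$, $0.641$ and $0.687$. Thus $c_2<1.85$, $c_3<2.88$ and $c_4<4.2$. For $k\ge5$, the denominators exceed $0.71>2^{-1/2}$. It follows that $c_k\le1.05\cdot2^{k/2}$ for all $k\ge1$.

Choose $k\ge1$ with $u=2^k/\log_2n\in(1,2]$. Since $\min(1,y)\le y^{2^{-k}}$ for $y\ge0$,
$$
E\min(1,nU_d)\le n^{2^{-k}}c_k\rho^d\le1.05\,\big(2^{1/u}\sqrt u\big)\sqrt{\log_2n}\;\rho^d.
$$
The logarithm of $2^{1/u}\sqrt u$ is convex in $\log u$ and equals $\log2$ at $u=1$ and at $u=2$. So $2^{1/u}\sqrt u\le2$. ∎

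For the next two lemmas, let $Q$ be a nonempty ordered set with at most $n$ elements, where $n\ge2$, whose longest chain has $h$ elements. Let $g$ be a real function on the up-sets of $Q$ with $|\Delta_g|\le\beta$. Define
$$
W=\max\{E_\mu g-E_{\mu'}g:\ \mu\text{ and }\mu'\text{ are laws on up-sets with equal marginals}\}.
$$
The maximum exists by compactness. Let the rank $r(a)\in\{1,\dots,h\}$ be the largest number of elements in a chain of $Q$ ending at $a$. Then $a\prec b$ implies $r(a)<r(b)$.

**Lemma S3.** $W\le\{6.5\log_2(h\sqrt{\log_2n})+47\}\beta$.

*Proof.* Let $\mu,\mu'$ attain $W$, and let $p$ be their common marginals.

*Step 1: move the marginals to a grid.* For each $a$, the interval
$$
\left[\frac78p_a+\frac{r(a)-1}{8h},\ \frac78p_a+\frac{r(a)}{8h}\right]\subseteq[0,1]
$$
has length $1/(8h)$, so it contains a multiple $z_a$ of $1/(8h)$. Set $\zeta_a=8z_a-7p_a$. Then $\{r(a)-1\}/h\le\zeta_a\le r(a)/h$, so $\zeta$ is order-preserving with values in $[0,1]$. The laws $\mu_0=(7\mu+\sigma_\zeta)/8$ and $\mu_0'=(7\mu'+\sigma_\zeta)/8$ both have marginals $z$, and
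$$
E_{\mu_0}g-E_{\mu_0'}g=7W/8.
$$

*Step 2: polarize.* For any law $\lambda$, let $\lambda^\cap$ and $\lambda^\cup$ be the laws of $S\cap S'$ and $S\cup S'$, where $S,S'$ are independent with law $\lambda$. Taking the expectation of $\Delta_g(S,S')$ gives
$$
\big|\tfrac12(E_{\lambda^\cap}g+E_{\lambda^\cup}g)-E_\lambda g\big|\le\beta/2.
$$
For a word $\omega\in\{\cap,\cup\}^d$, apply its operations in turn to $\mu_0$ and $\mu_0'$, obtaining $\mu_\omega$ and $\mu'_\omega$. Using the last inequality $d$ times for each of the two laws,
$$
\frac78W\le d\beta+2^{-d}\sum_\omega\big(E_{\mu_\omega}g-E_{\mu'_\omega}g\big). \tag{S3}
$$
Both $\mu_\omega$ and $\mu_\omega'$ have marginals $F_\omega(z_a)$. Here $F_\omega$ is the corresponding composition of the maps $z\mapsto z^2$ and $z\mapsto2z-z^2$.

*Step 3: remove the common mass.* The set $t_\omega=\{a:F_\omega(z_a)>1/2\}$ is an up-set, because marginals are order-preserving. By the union bound, each of $\mu_\omega$ and $\mu_\omega'$ gives $t_\omega$ probability at least $1-\epsilon_\omega$, where
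$$
\epsilon_\omega=\min\Big[1,\ \sum_{a\in Q}\min\{F_\omega(z_a),1-F_\omega(z_a)\}\Big].
$$
We can therefore write
$$
\mu_\omega=(1-\epsilon_\omega)\delta_{t_\omega}+\epsilon_\omega\lambda,\qquad
\mu'_\omega=(1-\epsilon_\omega)\delta_{t_\omega}+\epsilon_\omega\lambda',
$$
where $\lambda,\lambda'$ are laws with equal marginals. By the definition of $W$,
$$
E_{\mu_\omega}g-E_{\mu'_\omega}g\le\epsilon_\omega W. \tag{S4}
$$

*Step 4: choose $d$.* Group the elements of $Q$ by the value of $z_a$. The values $0$ and $1$ contribute nothing, and each group has at most $n$ elements. Thus
$$
\epsilon_\omega\le\sum_{i=1}^{8h-1}\min\Big[1,\ 4nF_\omega\Big(\frac i{8h}\Big)\Big\{1-F_\omega\Big(\frac i{8h}\Big)\Big\}\Big].
$$
By Lemma S2, the average of $\epsilon_\omega$ over $\omega$ is at most $16.8\,h\sqrt{\log_2n}\,\rho^d$. Since $1/\log_2(1/\rho)<4.82$, this average is at most $1/8$ when
$$
d=\big\lceil4.82\log_2\big(134.4\,h\sqrt{\log_2n}\big)\big\rceil\le4.82\log_2\big(h\sqrt{\log_2n}\big)+35.1.
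$$
Now (S3) and (S4) give $7W/8\le d\beta+W/8$. So $W\le4d\beta/3$, which implies the lemma. ∎

**Lemma S4.** $W\le28h\beta$.

*Proof.* We use the following form of the Kalton–Roberts theorem (Feige et al., 2020, Theorem 1.1). If a real function $\phi$ on all subsets of a finite set has $|\Delta_\phi|\le\beta$, then it is uniformly within $13\beta$ of a function of the form $A\mapsto b_0+\sum_{a\in A}b_a$.

Let $Q_k=\{a:r(a)=k\}$ and $G_k=\{a:r(a)>k\}$. For every $A\subseteq Q_k$, the set $A\cup G_k$ is an up-set. The cited theorem therefore applies to $\phi_k(A)=g(A\cup G_k)$. For an up-set $v$, the inequality $|\Delta_g(v\cap G_{k-1},G_k)|\le\beta$ reads
$$
\big|g(v\cap G_{k-1})-g(v\cap G_k)-\phi_k(v\cap Q_k)+g(G_k)\big|\le\beta.
$$
Sum over $k=1,\dots,h$, noting that $G_0=Q$ and $G_h=\varnothing$. It follows that $g(v)$ is within $14h\beta$ of an affine function of the indicators $1(a\in v)$. An affine function has the same mean under laws with equal marginals, so $W\le28h\beta$. ∎

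*Proof of Theorem 3.* Let $Q=\{a:a\prec x\}$ and $u=\mathcal X\setminus(Q\cup\{x\})$. The set $u$ is a type that does not contain $x$. For every type $t\ni x$, we have $f_j(u)=f_j(t\cap u)=0$, and hence
$$
|f_j(t\cup u)-f_j(t)|=|\Delta_j(t,u)|\le\beta_j. \tag{S5}
$$
For an up-set $v$ of $Q$, define $g(v)=f_j\{v\cup(\mathcal X\setminus Q)\}$. Then $|\Delta_g|\le\beta_j$, and $f_j(t\cup u)=g(t\cap Q)$ for $t\ni x$. By (S5), $R_j(\mathcal E_x)$ is within $\beta_j$ of $E\{g(T\cap Q)\mid x\in T\}$.

Under every compatible law, the conditional marginals of $T\cap Q$ are
$$
\mathrm{pr}(a\in T\mid x\in T)=\xi_a/\xi_x,\qquad a\in Q.
$$
Therefore $w_j\le W+2\beta_j$, and Lemmas S3 and S4 give $w_j\le\Lambda\beta_j$. Both $R_j(\mathcal E_x)$ and $\alpha_j$ lie in the identified interval, so they differ by at most $w_j$.

Finally, for the coordinatewise order or a weaker one, $h\le|x|$ and $n\le\prod_j(x_j+1)\le2^{|x|}$. This gives $\Lambda\le9.75\log_2|x|+49$. ∎

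### S3 Proof of Theorem 4

The upper bounds on $\kappa$ follow from Theorem 3. In all the constructions below, $x$ is the greatest element. Every nonempty type then contains $x$, and $\Delta_j(\varnothing,t)=0$. It is enough to check the imbalance on nonempty types and to exhibit laws on nonempty types with marginals $\xi_a/\xi_x$.

The logarithm of $m(t)$ is adapted from Alekseyev's lower bound for selection networks (Knuth, 1998, Section 5.3.4). The use of entropy as a nearly linear function that is far from linear goes back to Ribe (1979).

*Part (i).* Suppose $m(s)\le m(t)$. Then $m(s\cup t)=m(s)$. The coordinatewise maximum of a member of $s$ and a member of $t$ lies in $s\cap t$, so
$$
m(t)\le m(s\cap t)\le m(s)+m(t)\le2m(t).
$$
Hence $1\le\{1+m(s\cap t)\}/\{1+m(t)\}\le2$, and $\beta_0\le1/\log_2(K+1)$.

Under any compatible law, $m(T)\ge1$ almost surely, because the risk without exposure is zero. Equality holds for the uniform law on the $K$ types $\{a:a_i=1\}$, which has marginals $|a|/K$. This gives the lower endpoint of (4).

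Fixing any $a$ with $|a|=k$ shows that $\mathrm{pr}\{m(T)\le k\mid\mathcal E_x\}\ge k/K$. Equality holds for all $k$ under the uniform law on the $K$ types $\{a:|a|\ge i\}$, $i=1,\dots,K$, which has the same marginals. This gives the upper endpoint.

The interval has positive width, so $\beta_0>0$ by Theorem 1. Since $(K+1)!\ge(K/e)^K$,
$$
w_0/\beta_0\ge K^{-1}\log_2\{(K+1)!\}-1\ge\log_2K-3.
$$

*Part (ii).* For $K=2$ and $q=1$, we have $\kappa=1/2$ by Section 4.2. Suppose now that $(K-1)q\ge2$, and put $N=Kq$.

Construct a random chain $\Gamma_0\prec\dots\prec\Gamma_N$ from the zero configuration to $x$, raising one coordinate by one level at each step. First raise factor 1 by $D$ levels, where $D$ is uniform on $\{0,\dots,q-1\}$. Next raise factors $2,\dots,K$ from $0$ to $q$, one factor after another, in an independent uniformly random order. Finally raise factor 1 to level $q$.

For a nonempty type $t$, let $\tau(t)=\min\{i:\Gamma_i\in t\}$, and let $p_t$ be its distribution. Let $H$ denote entropy in bits, and take $R_0(t\mid\mathcal E_x)=H(p_t)/\log_2(N+1)\in[0,1]$.

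The times $\tau(s\cap t)$ and $\tau(s\cup t)$ are the maximum and the minimum of $\tau(s)$ and $\tau(t)$. Hence $p_s+p_t=p_{s\cap t}+p_{s\cup t}$. Call this common sum $2\bar p$. The entropy of an equal mixture of two laws exceeds their mean entropy by between $0$ and $1$. So both $H(p_s)+H(p_t)$ and $H(p_{s\cap t})+H(p_{s\cup t})$ lie in $[2H(\bar p)-2,\,2H(\bar p)]$. Therefore $\beta_0\le2/\log_2(N+1)$.

Two laws have marginals $|a|/N$:

- Under the uniform law on the types $\{a:|a|\ge l\}$, $1\le l\le N$, each $\tau(t)$ is constant and has entropy zero.
- Under the uniform law on the types $\{a:a_i\ge l\}$, $1\le i\le K$, $1\le l\le q$, each type with $i\ge2$ has $\tau(t)=D+qJ+l$. Here $J$ is uniform on $\{0,\dots,K-2\}$ and independent of $D$, so the entropy is $\log_2\{(K-1)q\}$.

It follows that
$$
\kappa\ge\tfrac12(1-1/K)\log_2\{(K-1)q\}\ge\tfrac14\log_2\{(K-1)q\}\ge\tfrac18\log_2(Kq). \tag{S6}
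$$

*Part (iii).* Let $\kappa^*$ denote the supremum in question. Set
$$
r=\min\{h,\lfloor\log_2\log_2(n+1)\rfloor\}\ge1,\qquad N=2^r.
$$
Let $\mathcal X$ consist of the $a\in\{0,1\}^N$ for which $|a|\in\{1,2,4,\dots,N\}$, ordered coordinatewise. The height below the greatest element is $r\le h$, and there are at most $2^N-1\le n$ configurations.

Take $R_0(t\mid\mathcal E_x)=r^{-1}\log_2m(t)$, with $m(t)=\min\{|a|:a\in t\}$ as before. Suppose $m(s)\le m(t)$. The coordinatewise maximum of smallest members of $s$ and $t$ lies below a configuration of size $\min\{2m(t),N\}$. Thus $m(t)\le m(s\cap t)\le2m(t)$, while $m(s\cup t)=m(s)$. Hence $\beta_0\le1/r$.

The uniform laws on the types $\{a:a_i=1\}$ and on the types $\{a:|a|\ge i\}$, $1\le i\le N$, both have marginals $|a|/N$. The mean of $\log_2m(T)$ is zero under the first law. Under the second, it is
$$
\frac1N\sum_{i=1}^N\lceil\log_2i\rceil=r-1+2^{-r}\ge r/2.
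$$
So $\kappa^*\ge r/2$. In particular,
$$
\kappa^*\ge\tfrac12,\qquad \kappa^*\ge\tfrac14\min\{h,\log_2\log_2n\}.
$$

If $h\ge9$, apply (S6) with $K=2$ and $q=\lfloor\sqrt h\rfloor-1$. Then $q\ge2$ and $q\ge h^{1/4}$. This order has height $2q\le h$ and has $(q+1)^2\le h<n$ configurations. Hence $\kappa^*\ge\frac1{16}\log_2h$. The same inequality holds for $h\le8$, because $\kappa^*\ge1/2$. Combining the three lower bounds,
$$
\min\{h,\log_2(2h\log_2n)\}\le1+\log_2h+\min\{h,\log_2\log_2n\}\le22\,\kappa^*.\qquad∎
$$
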